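# A note on the strength of critical-set inequalities for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cardinality constraint; Polyhedral combinatorics; Critical sets; Matroids; Worst-case analysis

**Abstract.** We study how well critical-set inequalities approximate the convex hull $P$ of the points of the unit cube that satisfy one covering constraint with nonnegative coefficients and have at most $K\ge2$ nonzero components. We assume that $P$ is full-dimensional. First, we show that the trivial inequalities and $K-1$ generalized critical-set inequalities describe $P$ whenever the feasible supports of size $K$ are the bases of a matroid. If no $K$ coefficients add up to exactly the right-hand side, then in no other case does the whole family suffice. Then, we determine the worst-case gap of the family for nonnegative objectives. It is exactly $K$ for minimization and exactly $2-1/K$ for maximization. Finally, we show that the valid inequalities $\pi x\le\pi_0$ with $\pi\ge0$ reduce the minimization gap to exactly $9/8$ for every $K$. If their coefficients must be integers no larger than $t$, the gap lies between $K/t$ and $K/t+2$.

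## 1. Introduction

Let $n$ and $K$ be integers with $2\le K\le n-1$, and let $N=\{1,\dots,n\}$. In a *cardinality-constrained linear program* (CCLP), a linear function is optimized over the points $x\in[0,1]^n$ that satisfy a system of linear inequalities and have at most $K$ nonzero components. The model appears in portfolio selection (Bienstock, 1996). Cuts for it can be derived from a single row

$$\sum_{j\in N}a_jx_j\ge b. \tag{1}$$

Accordingly, let
$$S=\{x\in[0,1]^n:\ x\text{ satisfies (1) and has at most }K\text{ nonzero components}\}$$
and $P=\operatorname{conv}(S)$. We work in the setting of Kozyreff and de Farias (2015):

**Assumption 1.** $a_1\ge\dots\ge a_n\ge0$ and $b\ge0$.

**Assumption 2.** $\sum_{j=1}^Ka_j>b$ and $\sum_{j=1}^{K-1}a_j+a_n\ge b$.

Given Assumption 1, Assumption 2 says that $P$ is full-dimensional (Kozyreff & de Farias, 2015, Proposition 1).

Bienstock (1996) introduced *critical-set inequalities* for $P$. Kozyreff and de Farias (2015) generalized them, gave conditions for them to define facets, and used them in branch-and-cut. The packing counterpart of $P$ was studied by de Farias and Nemhauser (2003), and Kim, Tawarmalani, and Richard (2019) derived cuts for CCLP from the simplex tableau. To our knowledge, the strength of the critical-set family as a whole has not been examined.

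Here we ask when the family describes $P$, and how far from $P$ it can be otherwise. The *trivial inequalities* define
$$Q_0=\Big\{x\in[0,1]^n:\ ax\ge b,\ \sum_{j\in N}x_j\le K\Big\}.$$
For an integer $t\ge1$, let $Q_t$ consist of the points of $Q_0$ that satisfy every inequality $\pi x\le\pi_0$ valid for $P$ with $\pi\in\{0,\dots,t\}^n$. Define $Q_\infty$ likewise, allowing every $\pi\ge0$. We will see that $Q_1$ is the closure of the generalized critical-set inequalities.

For fixed $K$, let $\rho_t$ and $\gamma_t$ be the smallest factors such that
$$\min_Pcx\le\rho_t\min_{Q_t}cx\qquad\text{and}\qquad\max_{Q_t}cx\le\gamma_t\max_Pcx$$
for all $c\ge0$ and all $n,a,b$ satisfying the assumptions. We obtain the following values.

| Relaxation | Minimization gap $\rho_t$ | Maximization gap $\gamma_t$ |
|---|---|---|
| $Q_0$ | $\infty$ | $2$ |
| $Q_1$ | $K$ | $2-1/K$ |
| $Q_t$, $t\ge2$ | between $\max\{K/t,\,9/8\}$ and $2+(K-1)/t$ | not determined |
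| $Q_\infty$ | $9/8$ | $1$ |

The value $\gamma_\infty=1$ holds by definition. The value $\gamma_0=2$ corresponds to the known rounding bound for the 0-1 knapsack problem with a cardinality constraint (Caprara, Kellerer, Pferschy, & Pisinger, 2000).

The closest other results concern the 0-1 minimum knapsack problem. There, knapsack cover inequalities have gap 2 (Carr, Fleischer, Leung, & Phillips, 2000), and inequalities of bounded pitch have unbounded gap (Faenza, Malinović, Mastrolilli, & Svensson, 2018). These results do not apply to $P$, but two of our examples use the same device of spreading a fractional point over many identical items. The matroids that arise below are the shifted matroids of Klivans (2003) and Ardila (2003). Partida (2024) determined which of them can be defined by a weight threshold.

We write $x(A)=\sum_{j\in A}x_j$, $[k]=\{1,\dots,k\}$, and $(r,n]=\{r+1,\dots,n\}$. The incidence vector of $A$ is $\chi^A$. We abbreviate $A\cup\{j\}$ and $A\setminus\{j\}$ to $A+j$ and $A-j$. The *weight* of $A$ is $a(A)$. A *$K$-set* is a subset of $N$ with $K$ elements, and it is *feasible* if its weight is at least $b$. A set is *independent* if it is contained in a feasible $K$-set, and *dependent* otherwise. Finally, $H=\{x:ax\ge b\}$.

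In Section 2 we describe the relaxations and their vertices. In Section 3 we study when they equal $P$. In Section 4 we find the gaps of $Q_1$. In Section 5 we allow larger coefficients. In Section 6 we list open questions.

## 2. Relaxations and their vertices

We use three elementary facts.

* The support of a point of $S$ is independent, and $\chi^J\in S$ for each feasible $K$-set $J$. Hence $\pi x\le\pi_0$, with $\pi\ge0$, is valid iff $\pi(J)\le\pi_0$ for all feasible $K$-sets $J$.
* Replacing an element of an independent set by one of no smaller weight preserves independence.
* Every singleton is independent, by Assumption 2.

**Definition 1.** Let $d\in\{2,\dots,K\}$. A set $C\subseteq N$ is *$d$-critical* if every feasible $K$-set has fewer than $d$ elements in $C$. Its *generalized critical-set inequality* is
$$x(C)\le d-1. \tag{2}$$

Bienstock's inequalities are those with $d=K$. Kozyreff and de Farias (2015) require that $|C|\ge d$ and that the $d$ heaviest elements of $C$ and the $K-d$ heaviest elements outside $C$ together weigh less than $b$. Among sets with $|C|\ge d$, Definition 1 selects exactly those of theirs for which (2) is valid.

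Let $D$ be the convex hull of the incidence vectors of the independent sets.

**Proposition 1.** *$Q_1$ consists of the points of $Q_0$ that satisfy all inequalities (2), and $Q_\infty=D\cap H$.*

**Proof.** For $C\ne\emptyset$, the best right-hand side for $x(C)$ is some $r\in[K]$. If $r=K$, the inequality follows from $x(N)\le K$. Otherwise $C$ is $(r+1)$-critical.

The polytope $D$ is down-monotone, so it is described by $x\ge0$ and its valid inequalities with $\pi\ge0$. By the first fact above, these are exactly the valid inequalities for $P$ with $\pi\ge0$. □

A vertex of the intersection of a polytope with $H$ is either a vertex of the polytope or the point where one of its edges crosses the hyperplane $ax=b$. The next two propositions apply this observation, which is standard for problems with one budget constraint (see Ravi & Goemans, 1996).

**Proposition 2.** *Let $M$ be defined by $x\in[0,1]^n$, $x(N)\le K$, and inequalities $x(C)\le r_C$, where the sets $C$ form a chain and the $r_C$ are nonnegative integers. Every vertex $x\notin S$ of $M\cap H$ satisfies $ax=b$ and has the form*
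$$x=\delta\chi^{I+i}+(1-\delta)\chi^{I+j},\qquad0<\delta<1,$$
*where $|I|=K-1$, $\chi^{I+i},\chi^{I+j}\in M$, and $a(I+i)>b>a(I+j)$.*

**Proof.** $M$ is the independent set polytope of a laminar matroid. So its vertices are 0-1 vectors, and adjacent vertices differ by adding, deleting, or exchanging one element (Schrijver, 2003, Chapter 40). Since $x\notin S$, its support has more than $K$ elements. This happens only inside an edge that joins two $K$-sets. □

**Proposition 3.** *Every vertex $x\notin S$ of $Q_\infty$ satisfies $ax=b$ and lies in the relative interior of an edge $[\chi^I,\chi^J]$ of $D$ with $a(I)<b<a(J)$, $I\not\subseteq J$, and $|I|<|J|=K$.*

**Proof.** The vertices of $D$ that lie in $H$ belong to $S$, so $x$ lies inside an edge with $a(I)<b<a(J)$. We have $I\not\subseteq J$ because $x\notin S$. We have $|I|<K$ because an independent $K$-set is feasible. If $|J|<K$, take $i\in I\setminus J$. Then $J+i$ and $I-i$ form another pair of independent sets with the same midpoint as $I$ and $J$, which is impossible for an edge. □

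## 3. Complete descriptions

For $k\in[K]$, let $j_k$ be the largest $j\in\{k,\dots,n-K+k\}$ for which
$$[k-1]\cup\{j,\dots,j+K-k\} \tag{3}$$
is feasible. Replacing $j_k$ by $k$ in this set shows that $j_{k+1}>j_k$ for $k<K$. Assumption 2 gives $j_K=n$. Let $J^*=\{j_1,\dots,j_K\}$.

The set (3) is a heaviest $K$-set whose $k$th smallest element is $j$. So the $k$th smallest element of a feasible $K$-set is at most $j_k$, and the inequalities
$$x\big((j_k,n]\big)\le K-k,\qquad k\in[K-1], \tag{4}$$
are of type (2).

**Definition 2.** A *fork* $(U;p,q,r,s)$ consists of an infeasible $K$-set $U$ and indices $p<q<r<s$, with $q,s\in U$ and $p,r\notin U$, such that $U-q+p$ and $U-s+r$ are feasible. It is *strict* if $a(U-s+r)>b$.

**Theorem 1.** *The following conditions are equivalent:*

*(i) $a(J^*)\ge b$;*

*(ii) the feasible $K$-sets are the bases of a matroid;*

*(iii) there is no fork.*

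*When they hold, $P=\{x\in Q_0: x\text{ satisfies (4)}\}$.*

The equivalence of (i) and (ii) is essentially Klivans's (2003) description of shifted matroids. We include a short proof.

**Proof.** Suppose that (i) holds, and let $M$ be defined by $x\in[0,1]^n$, $x(N)\le K$, and (4). If a $K$-set satisfies (4), its $k$th smallest element is at most $j_k$ for all $k$, so it weighs at least $a(J^*)$. Thus the feasible $K$-sets are exactly the $K$-sets with incidence vector in $M$, which gives (ii). By Proposition 2, every vertex of $M\cap H$ then lies in $S$, so $P=M\cap H$.

Given a fork, consider the feasible sets $U-q+p$ and $U-s+r$. Exchanging $p$ in the first for an element of the second gives $U$ or $U-q+r$, and both are infeasible. So (ii) implies (iii).

Suppose finally that (i) fails. Starting with $U=J^*$, replace some $j+1\in U$ by $j\notin U$ for as long as this can be done keeping $U$ infeasible. For the final $U$, consider the indices $j\notin U$ with $j+1\in U$. If there is none, then $U=[K]$. If there is exactly one, then $U$ has the form (3) with its $k$th smallest element at most $j_k$. In both cases $U$ would be feasible. So there are two such indices $p<r$, and $(U;p,p+1,r,r+1)$ is a fork. □

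We now show that the condition is very close to necessary, even for the much larger family that defines $Q_\infty$.

**Theorem 2.** *$P=Q_\infty$ iff there is no strict fork.*

**Proof.** Let $(U;p,q,r,s)$ be a strict fork and put $X=U-q-s$. The sets $X+q+r$ and $X+s$ are independent, and the first weighs more than $b$. So for small $\epsilon>0$,
$$x=(1-\epsilon)\chi^{X+q+r}+\epsilon\chi^{X+s}\in Q_\infty.$$
If $x\in P$, then some $y\in S$ equals 1 on $X$, vanishes outside $X+q+r+s$, and has $y_s>0$. The support of $y$ lies in $X+q+s$ or in $X+r+s$. Both are infeasible, so $x\notin P$.

Conversely, suppose that $Q_\infty$ has a vertex outside $S$. Take $I$ and $J$ from Proposition 3, and put $I'=I\setminus J$ and $J'=J\setminus I$. Then $|J'|>|I'|\ge1$. No other pair of independent sets has the same midpoint as $I$ and $J$. This has two consequences.

(a) $I+j$ is dependent for each $j\in J'$, since $J-j$ is independent.

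(b) $J-j+i$ is infeasible for all $j\in J'$ and $i\in I'$ with $j<i$, since $I-i+j$ is independent.

Choose $p\notin I$ with $I+p$ independent. By (a), $p\notin J$ and $a_p>a_j$ for all $j\in J'$.

There is an index $s$ such that $\{s,\dots,n\}$ contains more elements of $I'$ than of $J'$. Otherwise there would be an injection $\phi:I'\to J'$ with $\phi(i)>i$ for all $i$. The feasible $K$-set $(J\setminus\phi(I'))\cup I'$ would then contain $I$ and an element of $J'$, contrary to (a).

Take the largest such $s$. Then $s\in I'$, and there is a bijection $\phi:I'\cap(s,n]\to J'\cap(s,n]$ with $\phi(i)>i$ for all $i$. Since $|J'|>|I'|$, at least two elements of $J'$ are smaller than $s$. Let $q<r$ be the two largest of them.

By (b), $U=J-r+s$ is infeasible. Obtain $V$ from $U$ by replacing $\phi(i)$ by $i$ for each $i\in I'\cap(s,n]$. Then $V\cap(r,n]\subseteq I$ and $a(V-s+r)\ge a(J)>b$.

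*Case 1: $V$ is infeasible.* Let $k=|V\cap[r-1]|$. The set $V^*=[k]\cup(V\cap(r,n])$ is a heaviest $K$-set containing the independent set $V\cap(r,n]$, so it is feasible. Pass from $V$ to $V^*$ by exchanges, each of which replaces an element of $[r-1]$ by a smaller index. Let $W$ be the last infeasible set on the way. Then $W-q'+p'$ is feasible for some $p'<q'<r$, and $a(W-s+r)>b$. So $(W;p',q',r,s)$ is a strict fork.

*Case 2: $V$ is feasible.* Perform the exchanges that lead from $U$ to $V$ one at a time, and let $W$ be the last infeasible set. Then $W-s'+r'$ is feasible for some $s<r'<s'$, and $a(W-s+r)>b$. Put $W'=W-q+p$. If $W'$ is feasible, then $(W;p,q,r,s)$ is a strict fork. If not, then $(W';r,s,r',s')$ is a strict fork, because $a(W'-s'+r')\ge b+a_p-a_q>b$. □

**Corollary 1.** *Suppose that no $K$-set has weight exactly $b$. Then the statements $P=Q_1$, $P=Q_\infty$, and $a(J^*)\ge b$ are equivalent.*

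**Proof.** Every fork is strict, and $P\subseteq Q_\infty\subseteq Q_1$. Apply Theorems 1 and 2. □

So, in the absence of ties, one sum decides between two extremes. Either the $K-1$ inequalities (4) complete the description of $P$, or $P$ has a nontrivial facet $\pi x\le\pi_0$ with a negative coefficient.

**Example 1.** Let $K=3$. For $a=(11,10,9,8,2,2,1,1)$ and $b=16$ we get $J^*=\{3,4,8\}$, of weight 18. So $P$ is obtained from $Q_0$ by adding $x_4+\dots+x_8\le2$ and $x_5+\dots+x_8\le1$.

In Example 1 of Kozyreff and de Farias (2015), $a=(11,10,9,8,5,2,2,1)$ and $b=21$. There $(\{3,4,6\};1,3,5,6)$ is a strict fork, so $P\ne Q_\infty$.

**Example 2.** Corollary 1 needs its hypothesis. Let $K=2$, $a=(2,1,1,0)$, and $b=2$. The only fork is $(\{2,4\};1,2,3,4)$, and it is not strict. The polytope $D$ is described by the bounds and the totally unimodular system $x(N)\le2$, $x_2+x_4\le1$, $x_3+x_4\le1$. Hence $P=Q_1$, although $a(J^*)<b$.

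## 4. The gaps of critical-set inequalities

We begin with minimization. The lower bound is stated for general $t$, since we need it again in Section 5.

**Proposition 4.** *$\rho_0=\infty$, and $\rho_t\ge K/t$ for $1\le t\le K-1$.*

**Proof.** Let $0\le t\le K-1$, $0<\xi<1$, $b=K$, and let $m\ge2K^3/\xi$ be an integer. Take the following items:

* item 1, of weight 2 and cost $2K$;
* a set $A$ of $m$ items of weight 1 and cost 1;
* a set $B$ of $m$ items of weight $1-\xi/K$ and cost 0.

The feasible $K$-sets are those that contain item 1 and those contained in $A$. A point $y\in S$ with $y_1>0$ has $y_1\ge1/2$. A point with $y_1=0$ equals 1 on $K$ items of $A$. Hence $\min_Pcx=K$.

Let $x_1=\xi$, let $x_j=t/m$ on $A$, and let $x_j=(K-t-\xi)/m$ on $B$. Then $x\in Q_0$ and $cx=t+2K\xi$. Since $\xi$ is arbitrary, it remains to show that $x\in Q_t$.

Let $\pi x\le\pi_0$ be valid, with $\pi\in\{0,\dots,t\}^n$. Let $\beta$ be the $K$th largest coefficient of $\pi$ on $A\cup B$, and let $\alpha\le\beta$ be the $K$th largest on $A$. Validity gives
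$$\pi_0\ge K\alpha\qquad\text{and}\qquad\pi_0\ge(K-1)\beta.$$
If $\pi_1\ge\beta$, some feasible $K$-set carries the $K$ largest coefficients of $\pi$, so the inequality holds on all of $Q_0$.

Assume then that $\pi_1\le\beta-1$. Fewer than $K$ coefficients on $A$ exceed $\alpha$, fewer than $K$ on $B$ exceed $\beta$, and $x_j\le K/m$ on $A\cup B$. Therefore
$$\pi x\le(\beta-1)\xi+\alpha t+\beta(K-t-\xi)+\frac{2K^2t}{m}\le K\beta-(\beta-\alpha)t.$$
If $\alpha=\beta$, the right-hand side is $K\alpha\le\pi_0$. If $\alpha<\beta$, it is at most $K\beta-t\le(K-1)\beta\le\pi_0$. □

A single inequality of Bienstock's type attains the guarantee of the whole family.

**Theorem 3.** *Given $c\ge0$, let $\theta$ be the least number for which $\{j:c_j\le\theta\}$ contains a feasible $K$-set. Then $C=\{j:c_j<\theta\}$ is $K$-critical, and*
$$\min_Pcx\le K\min\{cx:x\in Q_0,\ x(C)\le K-1\}.$$
*Consequently $\rho_1=K$.*

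**Proof.** By the choice of $\theta$, the set $C$ is $K$-critical and $\min_Pcx\le K\theta$. Let $x$ be an optimal vertex of the problem on the right. If $x\in S$, we are done. Otherwise, by Proposition 2, $x$ is a convex combination of two $K$-sets, each of which has an element outside $C$. So $cx\ge\theta$. This gives $\rho_1\le K$, and Proposition 4 gives equality. □

For maximization, the inequalities with $d=2$ play the same role. For $u\in N$, let
$$C(u)=\{u\}\cup\{v>u:\{u,v\}\text{ is dependent}\}.$$
This set is 2-critical. Indeed, if $u<v<w$ and $\{v,w\}$ is independent, then so is $\{u,w\}$.

**Theorem 4.** *For every $c\ge0$,*
$$\max\{cx:x\in Q_0,\ x(C(u))\le1\ \ \forall u\in N\}\le\Big(2-\frac1K\Big)\max_Pcx.$$
*Moreover, $\gamma_1=2-1/K$ and $\gamma_0=2$.*

**Proof.** We may assume that $c\ne0$ and scale $c$ so that $\max_Pcx=1$. Then $c(X)\le1$ for every independent set $X$. Let
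$$G=\{j:c_j>1/K\},\qquad L=\{j:c_j>1-1/K\}\subseteq G.$$
If $G=\emptyset$, then $cx\le1$ on $Q_0$. Otherwise let $u=\min G$ and $C=L\cup\{u\}$. For each $v\in L-u$ we have $c_u+c_v>1$, so $C\subseteq C(u)$.

Let $x$ be a vertex of $\{x\in Q_0:x(C)\le1\}$, and suppose that $cx>2-1/K$. Write $x$ as in Proposition 2. Since $c(I+i)\le1$ and $c_j\le1$, we have $c(I+j)\le2$ and $cx\le2-\delta$. Hence
$$\delta<\frac1K\le\frac12,\qquad c(I+j)>2-\frac1K,\qquad c_j>1-\frac1K,\qquad c(I)>1-\frac1K.$$
Thus $j\in L$. Since $I+j$ has at most one element in $C$, we get $I\cap C=\emptyset$. As $|I|=K-1$, some $v\in I$ belongs to $G$, and so $a_v\le a_u$.

Now $c(I+u)>1$, so $I+u$ is infeasible. This gives
$$a_v\le a_u<b-a(I)=\delta a_i+(1-\delta)a_j.$$
Using $\delta\le1/2$ and $a_i>a_j$, we obtain
$$a(I-v+i+j)>a(I)+(1-\delta)a_i+\delta a_j\ge b.$$
So $I-v+i+j$ is a feasible $K$-set. But $v\notin L$, so the value of this set is at least $c(I+j)-c_v>1$, a contradiction. This proves the inequality. The estimate $cx\le2-\delta$, applied to the vertices of $Q_0$, also gives $\gamma_0\le2$.

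For the lower bounds, let $0<\xi<1$, $b=K-1+\xi$, and let $m\ge K^2/\xi$ be an integer. Take the following items:

* $K-1$ items of weight $b/(K-1)$ and value 0;
* a set $A$ of $m$ items of weight 1 and value 1;
* item $n$, of weight 0 and value $K$.

The feasible $K$-sets are $[K-1]+n$ and all $K$-sets that avoid $n$. Hence $\max_Pcx=K$. Let $x_n=1-\xi$, let $x_j=b/m$ on $A$, and let $x_j=0$ elsewhere. Then $x\in Q_0$, and $cx\to2K-1$ as $\xi\to0$.

Let $x(C)\le r$ be valid. If $n\notin C$ or $|C\cap A|\ge K$, then $r\ge\min\{|C|,K\}$, and the inequality holds on $Q_0$. Otherwise $x(C)\le1-\xi+K^2/m\le1\le r$. So $x\in Q_1$, and $\gamma_1\ge2-1/K$.

Finally, let $A$ consist instead of $K-1$ items of weight 1 and value $K/(K-1)$. The optimum is still $K$. The point with $x_1=\xi$, $x_n=1-\xi$, $x_j=1$ on $A$, and zeros elsewhere lies in $Q_0$ and has value $2K-K\xi$. So $\gamma_0\ge2$. □

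## 5. Inequalities with larger coefficients

By Theorem 2, inequalities with nonnegative coefficients often fail to describe $P$. Nevertheless, what they lose in minimization is small and does not grow with $K$.

**Theorem 5.** *$\rho_\infty=9/8$ for every $K\ge2$.*

**Proof.** Let $x$ be a vertex of $Q_\infty$ that minimizes $cx$, and put $v=cx$. We may assume that $x\notin S$. Take $I$ and $J$ from Proposition 3, and put $I'=I\setminus J$, $J'=J\setminus I$, and $\Delta=a(J)-b>0$.

By linear programming duality, there is $\lambda\ge0$ such that $x$ maximizes $g=\lambda a-c$ over $D$. So both $I$ and $J$ maximize $g$ among the independent sets. In particular, $g\ge0$ on $I\cup J$ and $g(I')=g(J')$. If $\lambda=0$, then $c(J)=0$ and we are done. Otherwise scale $c$ so that $\lambda=1$. Then $g\le a$ and
$$v=b-g(J)=c(J)-\Delta.$$

Let $i$ maximize $g$ on $I'$. Suppose first that $g_i=0$. Then $g$ vanishes on $J'$, and $a(J')\ge a(J)-a(I)>\Delta$. Decreasing the components of $\chi^J$ in $J'$ gives $y\in S$ with $ay=b$ and $cy=b-g(J)=v$.

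Now let $g_i>0$. Put $L=\{j\in J':g_j<g_i\}$ and $m=|L|$. From
$$g(L)+(|J'|-m)g_i\le g(J')=g(I')\le(|J'|-1)g_i$$
we obtain $g(L)\le(m-1)g_i\le(m-1)a_i$ and $m\ge1$. For each $j\in L$ we have $g(J-j+i)>g(J)$, so $J-j+i$ is infeasible. That is, $a_j>a_i+\Delta$ for all $j\in L$. Consequently,
$$v\ge c(L)-\Delta=a(L)-g(L)-\Delta\ge a_i+(m-1)\Delta.$$

Let $j$ minimize $g$ on $L$, so that $g_j\le(m-1)a_i/m$. Obtain $y$ from $\chi^J$ by decreasing component $j$ by $\Delta/a_j<1$. Then $y\in S$, $ay=b$, and $cy=v+\Delta g_j/a_j$. Hence
$$\frac{cy-v}{v}\le\frac{(m-1)\,a_i\Delta}{m\,(a_i+\Delta)\,\big(a_i+(m-1)\Delta\big)}\le\frac18.$$
The last step is trivial for $m=1$. For $m\ge2$ it follows by multiplying the three inequalities
$$m\ge2\sqrt{m-1},\qquad a_i+\Delta\ge2\sqrt{a_i\Delta},\qquad a_i+(m-1)\Delta\ge2\sqrt{(m-1)a_i\Delta}.$$

For the lower bound, let $0<\epsilon<1$, $n=K+2$, and
$$a=(3,2,2,1,\dots,1),\qquad b=K+1+\epsilon,\qquad c=(12/\epsilon,2,2,0,\dots,0).$$
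Let $y\in S$. If $y_1>0$, the other components contribute at most $K+1$ to (1), so $y_1\ge\epsilon/3$ and $cy\ge4$. If $y_1=0$, then $y_2$ and $y_3$ are positive, so $cy=2y_2+2y_3\ge b-(K-2)=3+\epsilon$.

The sets $I=\{4,\dots,n\}$ and $J=\{2,\dots,n-1\}$ are independent, with weights $K-1$ and $K+2$. With $\mu=(2+\epsilon)/3$, the point $\mu\chi^J+(1-\mu)\chi^I$ lies in $Q_\infty$ and costs $4\mu$. The ratio $(3+\epsilon)/(4\mu)$ tends to $9/8$ as $\epsilon\to0$. □

It remains to see how the gap passes from $K$ to $9/8$. Both upper bounds below use the scaling and rounding familiar from approximation schemes for the knapsack problem.

**Theorem 6.** *For every integer $t\ge1$,*
$$\max\Big\{\frac Kt,\frac98\Big\}\le\rho_t\le2+\frac{K-1}{t}\qquad\text{and}\qquad\rho_{2t}\le\frac98\Big(1+\frac{2K}{t}\Big).$$

**Proof.** The lower bound follows from Proposition 4 and Theorem 5.

*First upper bound.* Let $z=\min_Pcx$, which we may assume positive. Put
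$$\sigma=\frac{z}{K+t-1},\qquad\beta=\frac{t}{K+2t-1}\le\frac12,\qquad\kappa_j=\min\{t,\lfloor c_j/\sigma\rfloor\}.$$
We show that $cx\ge\beta z$ for all $x\in Q_t$.

Every feasible $K$-set $J$ satisfies $\sum_{j\in J}\lfloor c_j/\sigma\rfloor>z/\sigma-K=t-1$, so $\kappa(J)\ge t$. Thus
$$\sum_{j\in N}(t-\kappa_j)x_j\le t(K-1) \tag{5}$$
holds on $Q_t$. If $x(N)\ge K-\beta$, then (5) gives $cx\ge\sigma\,\kappa x\ge\sigma t(1-\beta)=\beta z$.

For the remaining points, it suffices to prove the bound at the vertices of $\{x\in Q_0:x(N)\le K-\beta\}$. Such a vertex has at most two fractional components. If it is not in $S$, it has $K-1$ components equal to 1 and two fractional components, with $x_i+x_j=1-\beta$ and $a_i>a_j$. Put $R=a_ix_i+a_jx_j$, and define $y$ by changing only these two components.

* If $a_ix_i\ge\beta R$, set $y_j=0$ and $y_i=R/a_i\le\min\{1,x_i/\beta\}$.
* Otherwise $a_jx_j>(1-\beta)R$. Set $y_i=0$ and $y_j=R/a_j\le x_j/(1-\beta)\le\min\{1,x_j/\beta\}$.

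In both cases $y\in S$ and $y\le x/\beta$, so $cx\ge\beta z$.

*Second upper bound.* Let $v=\min_{Q_\infty}cx$. By duality, there is $\lambda\ge0$ such that $v=\lambda b-g^*$, where now $g_j=\max\{0,\lambda a_j-c_j\}$ and $g^*$ is the maximum of $g(J)$ over the feasible $K$-sets.

Let $T$ be a $K$-set, feasible or not, that maximizes $g(T)$. Put $\tau=\min_{j\in T}g_j$ and $\Gamma=g(T)-g^*\ge0$. If $T$ is feasible, then $\Gamma=0$. If not, then $g(T)\le\lambda a(T)\le\lambda b$. In both cases $\Gamma\le v$.

For $x\in Q_0$ we have $cx\ge\lambda b-gx=v-\Gamma+F(x)$, where
$$F(x)=g(T)-gx=\sum_{j\in T}(g_j-\tau)(1-x_j)+\sum_{j\notin T}(\tau-g_j)x_j+\tau\big(K-x(N)\big).$$
All terms on the right are nonnegative on $Q_0$. So if $\Gamma=0$, then $cx\ge v$.

Otherwise put $\sigma=\Gamma/(t+2K)$ and $f(u)=\min\{t,\lfloor u/\sigma\rfloor\}$. Obtain $\tilde F$ from $F$ by applying $f$ to the coefficients $g_j-\tau$, $\tau-g_j$, and $\tau$. For a feasible $K$-set $J$, the value $F(\chi^J)\ge\Gamma$ is a sum of at most $2K$ of these coefficients. Hence $\tilde F(\chi^J)\ge t$.

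The inequality $\tilde F(x)\ge t$ has the form $\pi x\le\pi_0$, with $\pi_j=f(\tau)+f(g_j-\tau)$ for $j\in T$ and $\pi_j=f(\tau)-f(\tau-g_j)$ for $j\notin T$. These coefficients lie in $\{0,\dots,2t\}$, so the inequality holds on $Q_{2t}$. For $x\in Q_{2t}$ we therefore have $F(x)\ge\sigma\tilde F(x)\ge t\sigma$, and
$$cx\ge v-2K\sigma\ge\frac{t}{t+2K}\,v.$$
Theorem 5 completes the proof. □

## 6. Conclusions and further research

In the worst case, the exponentially many critical-set inequalities are no stronger than a few of them. One inequality with $d=K$, found by sorting the costs, gives the factor $K$ for minimization. At most $n$ inequalities with $d=2$, independent of the objective, give the factor $2-1/K$ for maximization.

The bounds of Section 5 apply to any method of generating cuts, including lifting. Among cuts with nonnegative integer coefficients, coefficients of order $K$ are necessary and sufficient for a constant minimization gap. Negative coefficients are necessary for a gap below $9/8$.

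Three questions remain open. First, we have not characterized $P=Q_1$ when forks exist but none is strict, as in Example 2. Second, we do not know the exact values of $\rho_t$ and $\gamma_t$ for $2\le t<\infty$. Third, our results concern a single row, and it would be interesting to extend them to several.
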